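# Reusing Quantum Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transductive quantum learner measures its training set jointly with a test state, so classifying $M$ test states appears to require $M$ training sets. We show that this cost is not intrinsic. Take any learner that classifies one test state using $n$ labelled examples. Once $M\ge 2^{O(n/\epsilon^6)}$, a single set of $O(n/\epsilon^2)$ labelled examples suffices to classify $M$ test states, each with error probability at most $\epsilon$ above that of the original learner. This holds for every data distribution and in every dimension, without extra copies of the test states. In particular, the amount of training data needed is bounded uniformly in $M$ and in the dimension. The main step converts unlabelled states into arbitrarily many synthetic training sets, each almost as useful to the learner as a real one. For that task, $\Theta(n/\epsilon^2)$ labelled examples are necessary and sufficient.

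## 1 Introduction and Summary

This section poses the question, states our three results and compares them with earlier work.

### 1.1 Scope

Banchi, Pereira, Jose and Simeone [1] separate two ways of learning from unknown quantum states.

- An *inductive* learner measures the training set and stores a classical rule. The rule can be used forever, but finding it may take a number of examples that grows with the dimension $d$.
- A *transductive* learner measures the training set together with the test state. It can avoid any dependence on $d$, but it consumes the training set.

Accordingly, Ref. [1] charges transductive learners a training cost proportional to the number $M$ of test states, and argues that a quantum memory offers nothing reusable. We ask whether this trade-off is real:

> If some learner achieves a given accuracy on one test state with $n$ examples, can nearly the same accuracy be achieved on $M$ test states, with a number of examples independent of both $M$ and $d$?

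The answer is yes, for every binary classification learner. The unlabelled test states can supply the physical systems that the learner consumes. The labelled data then need only supply classical information, and they can do so for all test states at once.

### 1.2 Learning Settings

Let $X$ be a $d$-dimensional system holding everything that the learner sees of one input, such as a classical value $x$ and some copies of a state $\rho(x)$. Training and test inputs have the same format, which is the case $S=V$ of [1]. A *source* $\mathcal P$ is a pair of operators $\rho_\pm\ge0$ on $X$ with $\mathrm{Tr}[\rho_++\rho_-]=1$. We write

$$\rho=\rho_++\rho_-,\qquad \Delta=\rho_+-\rho_-,\qquad \sigma=\Big(\sum_{y=\pm}|y\rangle\langle y|\otimes\rho_y\Big)^{\otimes n}.$$

Thus $\rho$ is an unlabelled example, and $\sigma$ is a training set of $n$ labelled examples. We call the training register $T$.

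A *learner* is any Hermitian operator $O$ on $T\otimes X$ with $\|O\|\le1$. It predicts the label with the POVM $(\mathbb 1\pm O)/2$. This covers the Helstrom circuits and kernel methods of [1]. If $T$ holds a state $\tau$, the learner enacts an observable $A(\tau)$ on the test state, with score $s(\tau)$ and average 01 loss $L_{\mathcal P}(\tau)$ given by

$$A(\tau)=\mathrm{Tr}_T[O(\tau\otimes \mathbb 1)],\qquad s(\tau)=\mathrm{Tr}[\Delta A(\tau)],\qquad L_{\mathcal P}(\tau)=\frac{1-s(\tau)}2 .\tag{1}$$

Our benchmark is $L_{\mathcal P}(\sigma)$, the loss obtained with a fresh training set for each test state.

Attaching uniformly random labels to $n$ unlabelled examples gives a state $\nu$. Since $\rho_\pm\le\rho$,

$$\nu=(\tfrac12\mathbb 1\otimes\rho)^{\otimes n},\qquad \sigma\le2^n\nu .\tag{2}$$

Throughout, $0<\epsilon<1/2$. The constant $c$, and all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\mathrm{poly}(\cdot)$, are absolute. Our protocols may depend on the learner $O$, but not on the unknown source.

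### 1.3 Overview of Results

We consider three regimes, with decreasing access to the unlabelled state $\rho$.

**1) Known average state.** Here transduction has only a bounded advantage over induction.

**Theorem 1.1.** *For every learner, state $\rho$ and integer $k\ge1$, there is an inductive learner using $kn$ labelled examples whose average loss is at most $L_{\mathcal P}(\sigma)+k^{-1/2}$ on every source with average state $\rho$.*

**2) Unknown average state, extra unlabelled data.** A classical memory is no longer enough (Section 2.3). The training set can nonetheless be replicated, in the sense that matters to the learner.

**Theorem 1.2.** *(a) For every learner and every $K$, there is a channel that takes at most $cn/\epsilon^2$ labelled and $2^{cn/\epsilon^4}K$ unlabelled examples and outputs $K$ registers $T$. For every source, the marginal $\tau$ of each register satisfies*
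$$L_{\mathcal P}(\tau)\le L_{\mathcal P}(\sigma)+\epsilon .$$

*(b) For every $n$ and $\epsilon\le1/24$, there is a learner for which this task requires $\Omega(n/\epsilon^2)$ labelled examples when $K$ is large, however many unlabelled examples are given.*

We call the outputs *synthetic training sets*. They are made before any test state is seen, so they can be used at different times or in different places.

**3) Unknown average state, no extra data.** This is our main result.

**Theorem 1.3.** *For every learner and every $M\ge2^{cn/\epsilon^6}$, there is a measurement on at most $cn/\epsilon^2$ labelled examples and $M$ test states with the following property. For every source, each test state is misclassified with probability at most $L_{\mathcal P}(\sigma)+\epsilon$.*

For smaller $M$ one can use a fresh training set for each test state. Hence $2^{O(n/\epsilon^6)}$ labelled examples suffice for all $M$ and all $d$.

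### 1.4 Relation to Earlier Work

Monràs, Sentís and Wittek [2] showed that a non-signalling learner serving $M$ test states becomes inductive as $M\to\infty$, at a rate that depends on $d$. They start from a learner that already serves many test states, whereas we construct one.

The closest dimension-free results use the pretty good measurement (PGM).

- *Doubling the error.* The PGM is within a factor of two of optimal [3] for every bit of the unknown parameter simultaneously [4–6]. The argument of Lin and de Wolf [6], applied to the test labels, gives error $2L_{\mathcal P}(\sigma)$ for any $M$. This settles our question when $L_{\mathcal P}(\sigma)\approx0$. Otherwise it leaves a constant gap that more data do not close, since the PGM is suboptimal even for a known source.
- *Classical test inputs.* In this case the task is a form of shadow tomography. The mean-square guarantee of Grewal, Pelecanos, Spilecki, Tang and Wright [7], based on a bound of Mishra, Lami and Wilde [8], gives additive error $\epsilon$ with $O(n/\epsilon^2)$ examples; see also [9]. It needs a known list of observables on the training set. For us, each observable depends on an unknown state that is supplied only once.

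Theorem 1.3 gives additive error for quantum test inputs. This cannot be obtained by cloning the examples, which has a dimension-dependent cost [10].

Besides the PGM bound, we borrow the minimax method of [11,7], random purification [12,13], a variant of state exponentiation [14], and a recovery bound for the Petz map [15]. The pigeonhole step in Section 4 is in the spirit of [16]. Using unlabelled queries to renew a training set was suggested by classical private everlasting prediction [17], and viewing a quantum program as a reference frame that wears out goes back to [18]. The new ingredients are the variance bound of Section 2 and the construction of Section 3.

### 1.5 Organization of the Paper

Sections 2, 3 and 4 treat the three regimes in order, and Section 5 lists open problems. Appendix A collects the tools, Appendix B constructs the frames used in Section 3, and Appendix C proves the lower bound.

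## 2 Learning with a Known Average State

We first show that the part of the training set that matters for prediction is a Euclidean vector of bounded total variance.

### 2.1 Labels as Vectors

Let $|\Omega\rangle\in\hat X=X\otimes\bar X$ purify $\rho$. There is a POVM $\{Y_\pm\}$ on $\bar X$ with $\rho_\pm=\mathrm{Tr}_{\bar X}[Y_\pm|\Omega\rangle\langle\Omega|]$. The *label vector* $v=(Y_+-Y_-)\Omega$ has $\|v\|\le1$.

For $e\in\hat X$, let $O_e=\langle e|O|\Omega\rangle$. This is an operator on $T$, and $\|O_e\|\le\|e\|$. Since $O_v=\mathrm{Tr}_X[O(\mathbb 1\otimes\Delta)]$, we have

$$\mathrm{Tr}[\tau O_e]=\langle e|A(\tau)|\Omega\rangle,\qquad O_v=O_v^\dagger,\qquad s(\tau)=\mathrm{Tr}[\tau O_v].\tag{3}$$

Call vectors $x_j$ *real-orthonormal* if they are orthonormal for $\mathrm{Re}\langle\cdot|\cdot\rangle$. Bessel's inequality, applied to $z$ and to $-iz$, gives $\sum_j|\langle x_j|z\rangle|^2\le2\|z\|^2$. So if $e_j=Fx_j$ for a linear contraction $F$ into $\hat X$, then

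$$\sum_j|e_j\rangle\langle e_j|\le2\cdot\mathbb 1,\qquad \sum_jO_{e_j}^\dagger O_{e_j}\le2\langle\Omega|O^2|\Omega\rangle\le2\cdot\mathbb 1 .\tag{4}$$

### 2.2 The Inductive Learner

*Proof of Theorem 1.1.* Inductive learners correspond to operators $\sum_f\Pi_f\otimes A_f$, with $\{\Pi_f\}$ a POVM and $A_f$ Hermitian contractions. This set is convex, and it is compact by Carathéodory's theorem. By Lemma A.1 we may therefore assume a prior over the sources with average state $\rho$.

Let $\{e_j\}$ be a real-orthonormal basis of the real subspace $\mathcal K=\{e:O_e=O_e^\dagger\}$, and put $w_j(\tau)=\mathrm{Tr}[\tau O_{e_j}]$. By (3), $v=\sum_jc_je_j$ with real $c_j$ and $\sum_jc_j^2\le1$. Hence
$$|s(\tau)-s(\sigma)|\le\|w(\tau)-w(\sigma)\|.$$

Apply the PGM to $\sigma^{\otimes k}$. It returns a source, whose training state we call $\sigma'$. Apply Lemma A.2 to each $w_j$, with $W$ the average of $O_{e_j}$ over the $k$ training sets. By (4),

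$$\mathbb E\|w(\sigma')-w(\sigma)\|^2\le\frac2k\,\mathbb E\sum_j\mathrm{Tr}[\sigma O_{e_j}^2]\le\frac4k .$$

The learner stores the classical description of $A(\sigma')$. On average this loses at most $2/\sqrt k$ in score, and so at most $1/\sqrt k$ in loss. ∎

### 2.3 Limits of a Classical Memory

Knowledge of $\rho$ is essential here. Let $\rho_\pm=\frac12|\psi_\pm\rangle\langle\psi_\pm|$, with $\psi_\pm$ independent and Haar random. A swap test achieves a constant score with $n=1$. By contrast, after any measurement of $N$ copies of each state, the posterior mean of $|\psi_\pm\rangle\langle\psi_\pm|$ is at least $\mathbb 1/(d+N)$. Every classical rule therefore has score at most $N/d$. Related separations appear in [19].

## 3 Learning with an Unknown Average State

When $\rho$ is unknown, the basis $\{e_j\}$ is too expensive to describe classically. We replace it by a quantum reference frame built from unlabelled data. Each synthetic training set gets its own frame, and the labelled data supply only the coordinates of $\sigma$ in that frame.

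### 3.1 Frames from Unlabelled Data

Fix an integer $k$ larger than a suitable absolute constant, and set $\mu=2^{-n}/k$ and $r=4/\mu$. For a purification $\Omega$, define

$$\mathsf P_1=\mathrm{Tr}_T[O(\nu\otimes|\Omega\rangle\langle\Omega|)O],\qquad \mathsf g=\mu(\mathsf P_1+\mu)^{-1},\qquad \pi(\tau)=\|\mathsf g^{1/2}A(\tau)\Omega\| .$$

We have $\mathrm{Tr}\,\mathsf P_1\le1$, so $\mathsf P_1$ has few large eigenvalues. The quantity $\pi(\tau)$ measures how far $A(\tau)\Omega$ is from the corresponding eigenspace.

By (2) and (3), $|\langle e|A(\sigma)|\Omega\rangle|^2\le\mathrm{Tr}[\sigma O_e^\dagger O_e]\le2^n\langle e|\mathsf P_1|e\rangle$ for all $e$. It follows that

$$\pi(\sigma)^2\le2^n\|\mathsf g^{1/2}\mathsf P_1\mathsf g^{1/2}\|\le 2^n\mu=1/k .\tag{5}$$

A *frame* $\xi=(\kappa,\chi)$ consists of a classical record $\kappa$ and a pure state $\chi=\Omega\otimes\Phi$, where $\Omega$ purifies $\rho$. The next two lemmas are proved in Appendix B.

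**Lemma 3.1 (Frames).** *For all $m\ge 1$ and $\eta\in(0,1)$, there is a channel that maps $\mathrm{poly}(m/(\mu\eta))$ copies of $\rho$ to within trace distance $\eta$ of a mixture $\mathbb E_\xi\big[|\kappa\rangle\langle\kappa|\otimes|\chi\rangle\langle\chi|^{\otimes m}\big]$ of frames.*

*The record specifies Hermitian operators $W_1,\dots,W_r$, acting on $T$ and one copy of $\chi$, of norm at most $B=\mathrm{poly}(1/\mu)$. Put $R_j=\langle\chi|W_j|\chi\rangle$ and $w_j(\tau)=\mathrm{Tr}[\tau R_j]$. Then $\|w(\tau)\|\le1$ for every state $\tau$.*

*With probability at least $1-\eta$ the frame is good, meaning that*

$$\sum_j\mathrm{Tr}[\sigma R_j^2]=O(1),\tag{6}$$

$$s(\tau)\ge s(\sigma)-\|w(\tau)-w(\sigma)\|-O\big(\pi(\tau)+k^{-1/2}\big)\quad\text{for all states }\tau.\tag{7}$$

**Lemma 3.2 (Synthesis).** *There is a procedure that takes a record $\kappa$, $2^{O(nk^2)}$ copies of $\chi$, and a vector $\hat w\in\mathbb R^r$ with $\|\hat w\|\le1$. If the frame is good, it outputs a state $\tau$ on $T$ with*
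$$s(\tau)\ge s(\sigma)-O\big(\|\hat w-w(\sigma)\|+k^{-1/2}\big).$$

The factor $2^n$ from (2) does not appear in (6). This is why the exponential cost falls on the unlabelled data alone.

### 3.2 One Measurement for All Frames

*Proof of Theorem 1.2(a).* By Lemma A.1, fix a prior over sources. Take $\eta=(krB^2)^{-2}$ and a sufficiently large even $m=2^{O(nk^2)}$, with $m\ge krB^2$. Run Lemma 3.1 independently $K$ times. Split the $m$ copies in each resulting block equally into a *probe* and a *reserve*, and give both a copy of the record.

A block is only approximately a mixture of frames, and we cannot afford to add up the errors of $K$ blocks. We therefore attach a frame variable to the actual state of each block. For a fixed source, the ideal ensemble is generated by a POVM on a purifying system. By Uhlmann's theorem, the actual state has a purification within distance $O(\sqrt\eta)$ of the ideal one. Applying the same POVM to it decomposes the actual state into an ensemble indexed by frames. The joint state of the frame variable $\xi_i$ and block $i$ is then $O(\sqrt\eta)$-close to the ideal one. Given the source, these pairs are independent.

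Let $\vartheta=(\mathcal P,\xi_1,\dots,\xi_K)$, and let $w^{(i)}(\vartheta)$ be the vector $w(\sigma)$ in frame $\xi_i$. Perform the PGM for $\vartheta$ on $\sigma^{\otimes k}$ and all the probes. From its outcome $\vartheta'$, compute $\hat w^{(i)}=w^{(i)}(\vartheta')$.

To bound the error in coordinate $j$, use Lemma A.2. Let $W$ be the average of $W_j$ over all pairs formed by one of the $k$ training sets and one of the $m/2$ copies in probe $i$. For an ideal block with a good frame, the mean square error of $W$ is at most
$$\mathrm{Tr}[\sigma R_j^2]/k+2B^2/m .$$
Bad frames and the deviation from the ideal block add $O(B^2\sqrt\eta)$. Summing over $j$ and using (6) gives

$$\mathbb E\|\hat w^{(i)}-w^{(i)}(\vartheta)\|^2=O(1/k)\quad\text{for every } i.\tag{8}$$

Now apply Lemma 3.2 to reserve $i$ and $\hat w^{(i)}$. To analyse output $i$, replace block $i$ alone by its ideal version. This changes the expected score and the left side of (8) by $O(\sqrt\eta)$. In the ideal block, conditioned on $\xi_i$, the reserve consists of exact copies of $\chi$ and is independent of $\vartheta'$. So the expected score of output $i$ is at least $\mathbb E\,s(\sigma)-O(k^{-1/2})$.

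Choose $k=O(1/\epsilon^2)$ and apply Lemma A.1 to the loss averaged over the outputs. A final random permutation makes the output permutation invariant, so that all marginals are equal. ∎

## 4 Classifying Many Test States

Theorem 1.2 spends $C=2^{O(n/\epsilon^4)}$ unlabelled examples on each synthetic training set. If these examples are to be a small fraction of the test states, each synthetic set must serve many more than $C$ tests. We achieve this by finding a scale at which further training sets add almost no information, and can therefore be simulated.

*Proof of Theorem 1.3.* Let $\ell=\lceil C/\epsilon\rceil$ and $q=\lceil\epsilon^{-2}\rceil$. Assume that

$$M\ge\ell^{\,q}(\ell+C)/\epsilon=2^{O(n/\epsilon^6)} .$$

Let $K$ be the largest multiple of $\ell^q$ with $K(\ell+C)\le M$. Permute the test states at random. Use $KC$ of them as unlabelled data in Theorem 1.2(a), and set aside $K\ell$ others to be classified. At most $2\epsilon M$ test states are not set aside, and we guess their labels.

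Let $\tau^{(a)}_{\mathcal P}$ be the joint state of any $a$ of the $K$ synthetic sets. Given the source, it is independent of the test states set aside. Fix a prior, and define

$$\omega^{a,b}=\mathbb E\big[\tau^{(a)}_{\mathcal P}\otimes\rho^{\otimes b}\big],\qquad Z_i^{a,b}=\mathbb E\big[\tau^{(a)}_{\mathcal P}\otimes\rho^{\otimes(i-1)}\otimes\Delta\otimes\rho^{\otimes(b-i)}\big].$$

The average score of an observable that predicts label $i$ is its trace against $Z_i^{a,b}$.

Since $-\omega^{a,b}\le Z_i^{a,b}\le\omega^{a,b}$, Lemma A.3 applies. The number $I(a,b)=\mathcal I(Z_i^{a,b}|\omega^{a,b})$ defined there lies in $[0,1]$, does not depend on $i$, and is nondecreasing in $a$ and $b$. The $q$ increments of the sequence $I(\ell^j,\ell^j)$, $0\le j\le q$, sum to at most one. So there is $j<q$ such that $a=\ell^j$ and $b=\ell^{j+1}$ satisfy

$$I(b,b)-I(a,b)\le I(b,b)-I(a,a)\le1/q\le\epsilon^2 .$$

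Let $\mathcal R$ be the Petz map of $\omega^{b,b}$ that restores the $b-a$ missing training sets. This map does not depend on $i$, and Lemma A.3 gives
$$\|\mathcal R(Z_i^{a,b})-Z_i^{b,b}\|_1\le\epsilon\quad\text{for all } i .$$

Divide the data into $K/a$ groups, each with $a$ synthetic sets and $b$ test states. In each group, apply $\mathcal R$. Then, for every $i\le b$, run $O$ on the $i$th training register and the $i$th test register. Each of these predictions has average score at least $\mathbb E\,s(\tau^{(1)}_{\mathcal P})-\epsilon$.

The loss averaged over all $M$ test states is thus at most $\mathbb E\,L_{\mathcal P}(\sigma)+4\epsilon$. Lemma A.1 removes the prior, and a random permutation gives every test state the same loss. Rescaling $\epsilon$ finishes the proof. ∎

## 5 Conclusions and Outlook

For large test sets, any transductive learner can be run on all test states at the price of an $O(1/\epsilon^2)$ factor in labelled data, in any dimension. The choice between a cost that grows with $d$ and a cost that grows with $M$ is therefore not forced by quantum mechanics.

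These results concern sample complexity. The protocols come from a minimax argument, and we do not claim that they are efficient. Several questions remain open.

- Below the threshold of Theorem 1.3, our uniform bound is exponential in $n$. Do $\mathrm{poly}(n/\epsilon)$ examples suffice for every $M$?
- The factor $1/\epsilon^2$ is optimal in Theorem 1.2. We have not shown that it is optimal in Theorem 1.3.
- Theorem 1.3 processes the test states as a batch. Can every learner be made to answer them one at a time, without extra unlabelled data?
- If training examples contain more copies than test examples, then $\nu$ cannot be prepared from the test states. Does the theorem still hold?

## Appendix A: Useful Mathematical Results

**Lemma A.1 (Minimax).** *Let $\{g_{\mathcal P}\}$ be continuous affine functions on a compact convex set of strategies. Suppose that for every finitely supported prior, some strategy has $\mathbb E\,g_{\mathcal P}\le0$. Then some strategy has $g_{\mathcal P}\le0$ for all $\mathcal P$.*

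*Proof.* The minimax theorem gives such a strategy for each finite set of sources. Compactness gives one for all of them. ∎

For a random parameter $\vartheta$ with states $\omega_\vartheta$ and mean state $\omega$, the PGM is the POVM $\omega^{-1/2}\omega_\vartheta\,\omega^{-1/2}\Pr(d\vartheta)$. Inverses are taken on the support.

**Lemma A.2 (Mean square error of the PGM [8]).** *Let $\vartheta'$ be the outcome of the PGM on $\omega_\vartheta$. For every bounded real function $f$ and every Hermitian $W$,*
$$\mathbb E\,(f(\vartheta')-f(\vartheta))^2\le2\,\mathbb E\,\mathrm{Tr}\big[\omega_\vartheta(W-f(\vartheta))^2\big].$$

*Proof.* Let $Z=\mathbb E[f(\vartheta)\omega_\vartheta]$. The outcome $\vartheta'$ has the same law as $\vartheta$, so the left side equals $2\mathbb Ef^2-2\|\omega^{-1/4}Z\omega^{-1/4}\|_2^2$. Moreover,
$$\|\omega^{-1/4}Z\omega^{-1/4}\|_2^2\ge2\,\mathrm{Tr}[ZW]-\|\omega^{1/4}W\omega^{1/4}\|_2^2\ge2\,\mathrm{Tr}[ZW]-\mathrm{Tr}[\omega W^2].\qquad∎$$

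**Lemma A.3 (Petz recovery [15]).** *Let $\omega$ be a state on $QQ'$ and let $-\omega\le Z\le\omega$. Put $\mathcal I(Z|\omega)=\|\omega^{-1/4}Z\omega^{-1/4}\|_2^2$. Then $0\le \mathcal I(Z_Q|\omega_Q)\le\mathcal I(Z|\omega)\le1$. The Petz map $\mathcal R(\cdot)=\omega^{1/2}\omega_Q^{-1/2}(\cdot)\,\omega_Q^{-1/2}\omega^{1/2}$, which is a channel on the support of $\omega_Q$, satisfies*
$$\|Z-\mathcal R(Z_Q)\|_1^2\le\mathcal I(Z|\omega)-\mathcal I(Z_Q|\omega_Q).$$

*Proof.* The functional $\mathcal I^{1/2}$ is a Hilbert norm, for which the partial trace is a contraction [20] with adjoint $\mathcal R$. Any contraction $\mathcal T$ satisfies $\|z-\mathcal T^*\mathcal Tz\|^2\le\|z\|^2-\|\mathcal Tz\|^2$. By Hölder's inequality, the norm $\mathcal I^{1/2}$ dominates the trace norm. Finally, $\mathcal I(Z|\omega)\le\|Z\|_1\|\omega^{-1/2}Z\omega^{-1/2}\|\le1$. ∎

**Lemma A.4 (Random purification [12,13]).** *For all $m$ and $D$, there is a channel that maps $\varrho^{\otimes m}$ to $\mathbb E_\Phi|\Phi\rangle\langle\Phi|^{\otimes m}$ for every state $\varrho$ of rank at most $D$. Here $\Phi$ is a random purification of $\varrho$ with purifying system $\mathbb C^D$.*

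Call an operator $H$ *accessible* from an unknown state $\chi$ at cost $B$ if
$$H=\mathrm{Tr}_{\rm anc}[W(\mathbb 1\otimes\chi^{\otimes b})]$$
for a known $W$, with $b,\|W\|\le B$. Sums, adjoints and products of accessible operators are accessible; for a product, use separate copies for each factor. If $H$ is Hermitian, we may take $W$ Hermitian. The next lemma is a variant of state exponentiation [14].

**Lemma A.5 (Filters).** *Let $H$ be Hermitian and accessible at cost $B\ge1$, and let $\phi:\mathbb R\to[0,1]$ be $B$-Lipschitz. With $\mathrm{poly}(B/\eta)$ copies of $\chi$, one can apply the Kraus operator $\phi(H)$, with flagged failure, up to error $\eta$. Moreover, $\phi(H)$ is within $\eta$ in norm of a positive operator that is accessible at cost $\mathrm{poly}(B/\eta)$.*

*Proof.* Let $\bar W$ be the average of $W$ over $m$ disjoint batches of copies, and let the isometry $\iota$ append purifications of these batches. Cross terms between different batches vanish, so $\|\bar W\iota-\iota H\|\le B/\sqrt m$. Duhamel's formula then gives
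$$\|e^{it\bar W}\iota-\iota e^{itH}\|\le|t|B/\sqrt m .$$
By Jackson's theorem, $\phi$ is within $\eta$ on $[-B,B]$ of a trigonometric polynomial with period $4B$, degree $O(B^2/\eta)$ and bounded coefficients. Hence $\|\phi(\bar W)\iota-\iota\phi(H)\|=O(\eta)$ for $m=\mathrm{poly}(B/\eta)$. Use $\phi(\bar W)$ for the first claim and $\iota^\dagger\phi(\bar W)\iota$ for the second, and rescale $\eta$. ∎

## Appendix B: Derivation of the Upper Bounds

### B.1 Construction of the Frames

We prove Lemma 3.1. Set
$$\gamma=\mu^3,\qquad J=1/\gamma,\qquad\lambda=\gamma^4/3,\qquad D=2/\lambda+1 .$$
Apply Lemma A.4 once to all the input copies, and condition on the resulting purification $\Omega$. Copies of $\Omega$ also provide copies of $\nu$.

Write $\mathrm{Re}$ and $\mathrm{Im}$ for the Hermitian parts of an operator, and define real quadratic forms on $\hat X$ by

$$p(e)=\mathrm{Tr}[\nu O_e^\dagger O_e]=\langle e|\mathsf P_1|e\rangle,\qquad h(e)=\mathrm{Tr}[\nu(\mathrm{Im}\,O_e)^2].$$

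Both $\sqrt p$ and $\sqrt h$ are seminorms bounded by the norm.

**Step 1: a substitute for the label vector.** Simply truncating $v$ to a small subspace could destroy the Hermiticity of $O_v$, on which Section 2 relies. We instead use the operators

$$\mathsf P_2=\mathrm{Tr}_T\big[(\nu\otimes\mathbb 1)\,O(\mathbb 1\otimes|\Omega\rangle\langle\Omega|)O\big],\qquad \mathsf P_3=\mathrm{Tr}_{T\hat X'}\big[OO'(\nu\otimes|\Omega\rangle\langle\Omega|^{\otimes2})O'O\big],$$

where $O'$ acts on $T$ and a second copy $\hat X'$. We have $\langle e|\mathsf P_2|e'\rangle=\mathrm{Tr}[\nu O_eO_{e'}^\dagger]$, so $0\le\mathsf P_2\le\mathbb 1$.

The trace of $\mathsf P_2$ may be large, but $\mathrm{Tr}\,\mathsf P_3\le1$. Since $O_v$ is Hermitian and $O_eO_v=\langle e\otimes v|OO'|\Omega\otimes\Omega\rangle$,

$$|\langle e|\mathsf P_2|v\rangle|^2=|\mathrm{Tr}[\nu O_eO_v]|^2\le\mathrm{Tr}\big[O_eO_v\,\nu\,(O_eO_v)^\dagger\big]\le\langle e|\mathsf P_3|e\rangle .$$

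Also $\mathsf P_1|v\rangle\langle v|\mathsf P_1\le\mathsf P_1^2\le\mathsf P_1$. So $\mathsf G=(\mathsf P_1+\mathsf P_2)/2$ satisfies

$$0\le\mathsf G\le\mathbb 1,\qquad \mathsf G|v\rangle\langle v|\mathsf G\le\tfrac12(\mathsf P_1+\mathsf P_3).\tag{B1}$$

Define
$$z_0=(\mathbb 1-\mathsf G)^Jv,\qquad v'=v-z_0=\sum_{j=0}^{J-1}(\mathbb 1-\mathsf G)^j\mathsf Gv .$$
Then $\|v'\|\le1$, and $\langle z_0|\mathsf G|z_0\rangle\le\max_{0\le x\le1}x(1-x)^{2J}\le1/(2J)$.

For every $e$ we have $\langle e|\mathsf G|e\rangle=\mathrm{Tr}[\nu((\mathrm{Re}\,O_e)^2+(\mathrm{Im}\,O_e)^2)]\ge h(e)$. Together with $\mathrm{Im}\,O_v=0$, this gives

$$p(z_0)\le\gamma,\qquad h(v')=h(z_0)\le\gamma.\tag{B2}$$

Now consider the subnormalized state

$$\varrho=\frac1{3J}\sum_{j=0}^{J-1}(\mathbb 1-\mathsf G)^j\big(|\Omega\rangle\langle\Omega|+\mathsf P_1+\mathsf P_3\big)(\mathbb 1-\mathsf G)^j ,$$

which does not involve the labels. By (B1) and the Cauchy–Schwarz inequality,

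$$|\Omega\rangle\langle\Omega|\le3J^2\varrho,\qquad|v'\rangle\langle v'|\le3J^2\varrho.\tag{B3}$$

**Step 2: the state $\Phi$.** The operators $\mathsf P_1$ and $\mathsf P_2$ are accessible from $\nu\otimes\Omega$, with $W=O'\,\mathrm{SWAP}\,O'$ and $W=O\,\mathrm{SWAP}\,O$ respectively. The subnormalized states $\mathsf P_1$ and $\mathsf P_3$ can be prepared by using $O$ as a Kraus operator. By Lemma A.5, we can therefore prepare $\varrho$, with its missing weight placed on a failure flag. The operator $\varrho$ is in turn accessible from these states, through a swap.

Let $\phi(x)$ equal $0$ for $x\le\lambda/2$, equal $\sqrt{\lambda/x}$ for $x\ge\lambda$, and be linear in between. A second use of Lemma A.5 prepares
$$\phi(\varrho)\,\varrho\,\phi(\varrho)=\lambda f(\varrho),\qquad f(x)=x\phi(x)^2/\lambda .$$
Here $0\le f\le1$, and $f=1$ on $[\lambda,1]$. Together with its one-dimensional flag, this state has rank at most $D$.

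Lemma A.4 turns copies of this state into copies of a purification $\Phi$. Write the unflagged component of $\Phi$ as $\sqrt\lambda\sum_aF|a\rangle\otimes|a\rangle$. This defines $F:\mathbb C^D\to\hat X$ with $FF^\dagger=f(\varrho)$, so $F$ is a contraction.

We have $\|(\mathbb 1-f(\varrho))\varrho(\mathbb 1-f(\varrho))\|\le\lambda$ and $3J^2\lambda=\gamma^2$. Hence (B3) gives

$$\|\Omega-FF^\dagger\Omega\|\le\gamma,\qquad\|v'-FF^\dagger v'\|\le\gamma.\tag{B4}$$

For an operator $Z$ acting on $\hat X$ and possibly on other systems, extended by zero on the flag,

$$\langle Fx|Z|Fx'\rangle=\lambda^{-1}\langle\Phi|\,Z\otimes|\bar x\rangle\langle\bar x'|\,|\Phi\rangle.\tag{B5}$$

So copies of $\Phi$ give access to matrix elements in the coordinates defined by $F$.

The two nested uses of Lemma A.5 are the only departures from an exact mixture of frames. Their cost is polynomial in $1/\mu$, in the number of copies produced and in the inverse total error. We make that error at most $\eta$, and analyse the exact procedure from now on.

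**Step 3: calibration.** We spend some copies of $\chi=\Omega\otimes\Phi$ on estimating three matrices, each to accuracy $\gamma$ in operator norm. By (B5), their $O(D^2)$ entries are accessible at cost $\mathrm{poly}(1/\mu)$. So $\mathrm{poly}(1/(\mu\eta))$ copies make all the estimates accurate with probability at least $1-\eta$. We show that the frame is good on this event.

First estimate $F^\dagger|\Omega\rangle\langle\Omega|F$, and let $u$ be the top unit eigenvector of the estimate. By (B4), the true matrix has rank one and norm at least $(1-\gamma)^2$. Hence $u$ is within $O(\gamma)$ of $F^\dagger\Omega$, up to a phase. Everything so far holds for any choice of the phase of $\Omega$, and we now fix it so that

$$\|Fu-\Omega\|=O(\gamma).\tag{B6}$$

Put $\tilde O_x=\langle Fx|O|Fu\rangle$, so that $\|\tilde O_x-O_{Fx}\|=O(\gamma\|x\|)$. Estimate the quadratic forms $\mathrm{Tr}[\nu\tilde O_x^\dagger\tilde O_x]$ and $\mathrm{Tr}[\nu(\mathrm{Im}\,\tilde O_x)^2]$ on $\mathbb C^D=\mathbb R^{2D}$. The estimates $\hat p$ and $\hat h$ satisfy

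$$|\hat p(x)-p(Fx)|+|\hat h(x)-h(Fx)|=O(\gamma)\|x\|^2.\tag{B7}$$

Since $k$ is large, this $O(\gamma)$ factor is at most $\mu^2$.

Let $\hat{\mathcal K}$ be the real span of the eigenvectors of $\hat h$ with eigenvalue at most $\mu^2$. Let $x_1,x_2,\dots$ be real-orthonormal eigenvectors of $\hat p|_{\hat{\mathcal K}}$ that span its eigenspaces with eigenvalue at least $\mu$. Put $e_j=Fx_j$.

By (B7), $p(e_j)\ge\mu/2$. By (4), $\sum_jp(e_j)\le2\,\mathrm{Tr}\,\mathsf P_1\le2$. So there are at most $r=4/\mu$ such vectors. We pad the list with zeros to length $r$; if calibration has failed, we truncate it when necessary.

The record is $\kappa=(u,x_1,\dots,x_r)$, and we define $R_j=\mathrm{Re}\,\tilde O_{x_j}$. By (B5), these operators have the required form with $B=1/\lambda$. Since $w_j(\tau)=\mathrm{Re}\langle x_j|F^\dagger A(\tau)Fu\rangle$, Bessel's inequality gives $\|w(\tau)\|\le1$, whether or not calibration succeeded.

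**Step 4: the frame is good.** By (B7), $h(e_j)\le2\mu^2$, so $\sum_jh(e_j)\le8\mu$. Write $R_j=O_{e_j}-i\,\mathrm{Im}\,O_{e_j}+O(\gamma)$. Using (4) for the first term and (2) for the second,

$$\sum_j\mathrm{Tr}[\sigma R_j^2]\le3\big(2+2^n\cdot8\mu+O(r\gamma^2)\big)=O(1).$$

This is (6).

To prove (7), let $x=F^\dagger v'$, so that $\|x\|\le1$. Split it orthogonally as $x=x^{(0)}+x^{(1)}+x^{(2)}$. Here $x^{(0)}=\sum_jc_jx_j$ with real $c_j$, the part $x^{(1)}$ lies in the rest of $\hat{\mathcal K}$, and $x^{(2)}$ lies in $\hat{\mathcal K}^\perp$.

By (B2), (B4) and (B7), $\hat h(x)=O(\gamma)$. Every eigenvalue of $\hat h$ is at least $-O(\gamma)$, so
$$\|x^{(2)}\|^2=O(\gamma/\mu^2)=O(\mu).$$
Also $p(Fx^{(1)})\le2\mu$. It follows that the residual

$$z=v-Fx^{(0)}=z_0+(v'-Fx)+Fx^{(1)}+Fx^{(2)}$$

has $p(z)=O(\mu)$ and $\|z\|\le2$. Therefore $\langle z|\mathsf g^{-1}|z\rangle=p(z)/\mu+\|z\|^2=O(1)$.

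The Cauchy–Schwarz inequality now gives $|\langle z|A(\tau)|\Omega\rangle|=O(\pi(\tau))$. With (3) and (B6), we obtain

$$s(\tau)=\sum_jc_jw_j(\tau)+O(\pi(\tau)+\gamma),\qquad\sum_jc_j^2\le1 .$$

Subtracting the same identity for $\sigma$ and using (5) gives (7). ∎

### B.2 Synthesis of a Training Set

We prove Lemma 3.2 by filtering randomly labelled data. Let $\bar R_j$ and $\bar O$ be the averages of $R_j$ and $O$ over $k$ training registers. All terms of $\bar O$ act on the same system $\hat X$. On $T^{\otimes k}$, define

$$H=\sum_j(\bar R_j-\hat w_j)^2+\langle\Omega|\bar O\,\mathsf g\,\bar O|\Omega\rangle\ \ge0 .$$

Real training data have low energy. On $\sigma^{\otimes k}$, the first term has expectation at most $\|w(\sigma)-\hat w\|^2+\sum_j\mathrm{Tr}[\sigma R_j^2]/k$, and the second at most $\pi(\sigma)^2+1/k$. By (5) and (6),

$$E_0:=\mathrm{Tr}[\sigma^{\otimes k}H]\le\|w(\sigma)-\hat w\|^2+O(1/k)=O(1).\tag{B8}$$

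Conversely, let $\tau_k$ be any state on $T^{\otimes k}$, and let $\tau$ be the average of its $k$ marginals. Then

$$\mathrm{Tr}[\tau_kH]\ge\|w(\tau)-\hat w\|^2+\pi(\tau)^2.\tag{B9}$$

For the first term, this is the nonnegativity of variances. For the second, purify $\tau_k$ to $\psi$ and project the vector $\mathsf g^{1/2}\bar O(\psi\otimes\Omega)$ onto $\psi$.

Set $t=nk^2$ and apply the Kraus operator $e^{-tH/2}$ to $\nu^{\otimes k}$. By (2) and Jensen's inequality, the success probability is

$$P_{\rm s}=\mathrm{Tr}[\nu^{\otimes k}e^{-tH}]\ge2^{-nk}e^{-tE_0}\ge2^{-O(nk^2)}.$$

Let $\tau_k$ be the state conditioned on success. Its energy distribution is the exponential tilt of that of $\nu^{\otimes k}$. The relative entropy between the two distributions is $-t\,\mathrm{Tr}[\tau_kH]-\ln P_{\rm s}$, which is nonnegative. Hence

$$\mathrm{Tr}[\tau_kH]\le-t^{-1}\ln P_{\rm s}\le E_0+1/k.\tag{B10}$$

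Output one of the $k$ registers at random. By (B8)–(B10), both $\|w(\tau)-w(\sigma)\|$ and $\pi(\tau)$ are $O(\|\hat w-w(\sigma)\|+k^{-1/2})$. The claimed score now follows from (7).

It remains to count copies. By Lemma A.5, applied to $\mathsf g$ as a function of $\mathsf P_1$, the operator $H$ is within $\eta'$ of a positive operator $H'$ that is accessible at cost $\mathrm{poly}(1/(\mu\eta'))$. We have $\|e^{-tH/2}-e^{-tH'/2}\|\le t\eta'/2$, and Lemma A.5 implements $e^{-tH'/2}$.

Make up to $2^{O(nk^2)}$ attempts, stopping at the first success, with a sufficiently small $\eta'=2^{-O(nk^2)}$. This produces $\tau$ to within trace distance $1/k$, using $2^{O(nk^2)}$ copies of $\chi$. ∎

## Appendix C: Derivation of the Lower Bound

We prove Theorem 1.2(b), using the standard random access code built from anticommuting observables.

Let $m=\lfloor(24\epsilon)^{-2}\rfloor$, and let $\Gamma_1,\dots,\Gamma_m$ be anticommuting traceless Hermitian unitaries on $\mathbb C^{d'}$. For $\theta\in\{\pm1\}^{n\times m}$, put $G_b=m^{-1/2}\sum_x\theta_{bx}\Gamma_x$, so that $G_b^2=\mathbb 1$.

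The source $\mathcal P_\theta$ draws $b\in\{1,\dots,n\}$ uniformly. It then emits one of two distinguishable kinds of example, with equal probability.

- A *question* has the classical input $(b,x)$, with $x$ uniform, and the label $\theta_{bx}$.
- A *hint* has a uniform label $y$. Its input is $b$ together with the state $(\mathbb 1+yG_b)/d'$.

The average state $\rho$ does not depend on $\theta$. By (2) and Holevo's bound, $N$ labelled examples and any number of unlabelled ones carry at most $N\ln2$ nats of information about a uniform $\theta$.

On a question $(b,x)$, the learner uses the observable $O_{bx}$. This is $y\Gamma_x$ on the first hint with index $b$ in its training set, and zero if there is no such hint. On a hint, the learner guesses at random.

Let $a_{bx}(\tau)=\mathrm{Tr}[\tau O_{bx}]$. Anticommutation gives $\|\sum_xc_xO_{bx}\|\le\|c\|$ for every real vector $c$. So for every state $\tau$,

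$$s(\tau)=\frac{\theta\cdot a(\tau)}{2nm},\qquad\|a(\tau)\|^2\le n .$$

A real training set contains a hint for a given $b$ with probability $1-(1-\frac1{2n})^n>\frac13$. Hence $s(\sigma)\ge1/(6\sqrt m)$. Since $2\epsilon\le1/(12\sqrt m)$, a valid synthetic set must satisfy $\theta\cdot a(\tau)\ge n\sqrt m/6$.

Permute the $K$ outputs at random. Measure each $O_{bx}$ on $m$ outputs of its own, and let $\hat a$ be the vector of averages. Then $\mathbb E[\theta\cdot\hat a]\ge n\sqrt m/6$.

By the finite quantum de Finetti theorem [21], the state of these $nm^2$ registers approaches a mixture of tensor powers as $K\to\infty$, uniformly over channels. For a tensor power, $\mathbb E\|\hat a\|^2\le n+nm/m=2n$. So $\mathbb E\|\hat a\|^2\le3n$ once $K$ is large. The Cauchy–Schwarz inequality gives

$$\mathbb E\big\|\mathbb E[\theta\,|\,\hat a]\big\|^2\ge\frac{(n\sqrt m/6)^2}{3n}=\frac{nm}{108}.$$

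By Pinsker's inequality and the independence of the bits $\theta_{bx}$, the mutual information between $\theta$ and $\hat a$ is at least $nm/216$ nats. Therefore $N\ge nm/(216\ln2)=\Omega(n/\epsilon^2)$. ∎
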